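\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath,xspace,fullpage}

\newcommand{\f}[1]{\mathcal{#1}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\Var}[1]{\textit{Var}(#1)}
\newcommand{\bl}{\text{\textunderscore}}
\newcommand{\FOL}{\textsc{Fo}\xspace}
\newcommand{\NCR}{\textsc{Ncr}\xspace}
\newcommand{\PTime}{\textsc{PTime}\xspace}
\newcommand{\PSpace}{\textsc{PSpace}\xspace}
\newcommand{\dlliterc}{\textsc{DL-Lite}_{R,\sqcap}}
\newcommand{\dl}[1]{\textsc{DL-Lite}^{#1}}
\newcommand{\elhi}{\f{ELHI}_\bot}
\newcommand{\pr}[1]{\textit{#1}}

\title{Beyond $\dlliterc$: A Lindstr\"om Theorem for Query Rewriting over Equality-Free Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{DL-Lite} logics are usually regarded as the limit of what a description logic can express if its queries are to be first-order rewritable. We define a strict extension \NCR of $\dlliterc$, built from \emph{noncontracting rules}. It has a decidable syntax, is closed under conjunction, and admits a perfect reformulation of every union of conjunctive queries. We then prove that it is maximal. Every relational first-order sentence without equality either makes some query \PTime-hard in data complexity when conjoined with an \NCR sentence, or has the same certain answers as the set of its \NCR consequences. For finite sets of (disjunctive) existential rules, the second case amounts to logical equivalence with one \NCR sentence. A tree-shaped fragment of \NCR is maximal in the same way within $\elhi$. Query answering in \NCR is \PSpace-complete in combined complexity, for every fixed arity bound of at least two. Finally, $\dlliterc$ has continuum many maximal rewritable extensions closed under conjunction and renaming, and hence no greatest one.
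\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The description logics (DLs) of the \textsc{DL-Lite} family \cite{Cal07,ACKZ} come with a guarantee: whichever assertions are put together in a terminology, every union of conjunctive queries can be rewritten into a first-order (\FOL) query over the data. Thorne \cite{Thorne} studied the expressive power of one of them, $\dlliterc$, from two sides. He used perfect reformulation to analyze the complexity of query answering, and simulations to analyze concepts. He also argued that no closure under a relation between interpretations characterizes assertions. This suggests taking reformulation itself as the characterizing property, in the way that Lindstr\"om \cite{Lin} used compactness and the L\"owenheim--Skolem property to characterize \FOL. Is $\dlliterc$ maximal among the languages that offer its guarantee? If not, which language is?

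The question concerns languages closed under conjunction. The class of all rewritable ontologies is not one of them: $\exists R.A \sqsubseteq A'$ and $A' \sqsubseteq A$ are each rewritable, and their conjunction is not. The best known answer is that of Calvanese et al.\ \cite{Cal13}, who go through the usual DL constructs and show that adding them destroys rewritability. Since then \textsc{DL-Lite} has been regarded as essentially the boundary (see, e.g., \cite{ABO}). However, an analysis of finitely many constructs leaves the others open. For instance, it turns out that all assertions of the form $\exists R.A \sqsubseteq \exists R.A'$ can be added to $\dlliterc$ with no loss of rewritability, and with a gain in expressive power.

Our main contribution is a language \NCR for which the analysis can be carried out against \emph{all} equality-free relational \FOL sentences. Roughly, a set of rules is noncontracting if no part of a head needs a body with more variables than that part has. We prove that \textit{(i)} \NCR has perfect reformulations, and \textit{(ii)} any sentence whose certain answers go beyond those of its \NCR consequences makes query answering \PTime-hard when conjoined with a suitable \NCR sentence. We also obtain \textit{(iii)} an explicit extension of $\dlliterc$ that is maximal within the DL $\elhi$, and show that \textit{(iv)} there are continuum many maximal languages.

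The closest general result is due to Zhang et al.\ \cite{Zhang}. They show by diagonalization that no language with decidable syntax and computable rewritings is the most expressive one, and they recover a universal language by bounding the number of constants on which an answer may depend. Their languages need not be closed under conjunction. Other work characterizes DL terminologies model-theoretically \cite{LPW}, or studies the rewritability of one ontology or query at a time \cite{LW,BHLW}. For existential rules, several sufficient conditions for rewritability are known \cite{BLMS,CGL,CGP}. We know of no earlier proof that a rewritable language is maximal against arbitrary added axioms. We borrow two ideas. Counting only shared variables goes back to the bound and unbound variables of \cite{Cal07} and to backward shy rules \cite{Thomazo,OMCR}, whose rewritings create no new shared variables. Ours may create them, as long as their number does not grow. Deriving hardness from an undecided disjunction goes back to \cite{Schaerf,LW}.

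Section~\ref{prelim} fixes the notation and Section~\ref{ncr} defines \NCR. Section~\ref{qa} gives the reformulation and the combined complexity of query answering. Section~\ref{max} proves maximality, and Section~\ref{dl} transfers it to DLs. Section~\ref{neg} shows that there is no greatest language, and Section~\ref{concl} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An \emph{ontology} $\f{O}$ is a \FOL sentence over predicates of positive arity, \emph{without equality, constants or function symbols}. A finite set of sentences is identified with its conjunction. A \emph{language} is a set of ontologies closed under conjunction and under renaming of predicates.

Roles and concepts are given by
\begin{itemize}
\item $R ::= P \mid P^-$,
\item $C ::= \top \mid A \mid \exists R \mid C \sqcap C' \mid \exists R.C$,
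\end{itemize}
with the standard semantics. An $\elhi$ TBox is a finite set of assertions $C \sqsubseteq D$, $C \sqsubseteq \bot$ and $R \sqsubseteq R'$, for concepts $C,D$. In $\dlliterc$, no $\exists R.C$ may occur on the left. We write its negative inclusions with $\bot$. A negated concept under $\exists R$, as allowed in \cite{Thorne}, is replaced by a fresh name and a disjointness assertion, which preserves query answers over the original predicates.

A \emph{pattern} $p$ consists of a finite set $\Var{p}$ of variables and a finite set of atoms. Each argument of an atom is a variable of $p$ or the \emph{blank} $\bl$, and each atom contains at least one variable. Every occurrence of a blank is existentially quantified on its own, so $P(x,\bl)$ means $\exists y\,P(x,y)$. We write $|p|$ for the number of variables of $p$; blanks are not counted. A \emph{match} of $p$ in an interpretation $\f{I}$ is a map $\Var{p} \to \Delta^{\f{I}}$ that satisfies all atoms. The empty pattern $\emptyset$ always has a match. Over finitely many variables and predicates there are only finitely many patterns.

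For $W \subseteq \Var{p}$, the \emph{restriction} $p|_W$ has variable set $W$. It is obtained by replacing all other variables with blanks and deleting the atoms left without a variable. Matches of $p$ restrict to matches of $p|_W$, and $(p|_W)|_{W'} = p|_{W'}$ for $W' \subseteq W$. A \emph{copy} of $p$ is the structure with one element for each variable and one for each occurrence of a blank, whose facts are the atoms of $p$. Conversely, a finite interpretation $\f{I}$ can be read as a pattern whose variables are its elements. This defines $\f{I}|_X$ for $X \subseteq \Delta^{\f{I}}$. A match in $\f{I}$ with values in $X$ is also a match in the copy of $\f{I}|_X$.

A \emph{rule} has the form $B \to H_1 \lor \dots \lor H_r$, for patterns $B$ and $H_i$. We say that $H_i$ \emph{holds at} a match $v$ of $B$ if it has a match that agrees with $v$ on their common variables. The rule holds in $\f{I}$ if some $H_i$ holds at each match of $B$. It is a \emph{denial} $B \to \bot$ if $r=0$, and an \emph{existential rule} if $r=1$. The \emph{frontier} of $B \to H$ is $\Var{B} \cap \Var{H}$. To \emph{apply} this rule at a match $v$ is to add a fresh copy of $H$ in which each frontier variable $y$ is identified with $v(y)$. A \emph{TBox} is a finite set of existential rules and denials. A concept is a tree-shaped pattern with a root $x$ and one more variable for each occurrence of some $\exists R.C$, while $\exists R$ uses a blank. So $\elhi$ TBoxes are TBoxes in this sense.

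An \emph{ABox} $\f{A}$ is a finite nonempty set of ground atoms. Constants denote themselves, and $\f{I}(\f{A})$ is $\f{A}$ read as an interpretation. A \emph{conjunctive query} (CQ) $(p,\bar{x})$ is a pattern with a tuple of its variables, possibly with repetitions. A \emph{union of CQs} (UCQ) $\phi$ is a finite disjunction of CQs of equal arity. For a tuple $\bar{c}$ of constants of $\f{A}$, $\phi(\bar{c})$ results from substituting $\bar{c}$ for $\bar{x}$, dropping the disjuncts where this is impossible. The tuple is a \emph{certain answer} if $\f{O},\f{A} \models \phi(\bar{c})$. Deciding this is the \emph{query answering} problem (\textsc{QA}).

We call $\f{O}$ \emph{rewritable} if for every UCQ $\phi$ there is a \FOL formula $\phi_{\f{O}}$, possibly with equality, such that for all $\f{A}$ and $\bar{c}$,
\[ \f{O},\f{A} \models \phi(\bar{c}) \quad\text{iff}\quad \f{I}(\f{A}) \models \phi_{\f{O}}(\bar{c}). \]
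If $\phi_{\f{O}}$ is a UCQ, it is a \emph{perfect reformulation}. A language is rewritable if all its members are. We use three standard facts.
\begin{description}
\item[(F1)] Let $\f{T}$ be a TBox. Let $\phi^\bot$ be $\phi$ together with one CQ for each denial $B \to \bot$ of $\f{T}$, consisting of $B$ and fresh answer variables that occur in no atom. Then $\f{T},\f{A} \models \phi(\bar{c})$ iff $\phi^\bot(\bar{c})$ holds after finitely many rule applications to $\f{I}(\f{A})$. This is the soundness and completeness of the chase (see \cite{CGL}).
\item[(F2)] Let $h \colon \Delta^{\f{J}} \to \Delta^{\f{M}}$ be surjective, with $P^{\f{J}} = h^{-1}(P^{\f{M}})$ for all $P$ in a signature $\Sigma$. Then $\f{J} \models \psi(\bar{d})$ iff $\f{M} \models \psi(h(\bar{d}))$, for every equality-free $\Sigma$-formula $\psi$. This follows by induction on $\psi$.
\item[(F3)] $\f{O},\f{A} \models \phi(\bar{c})$ iff $\f{O}$ entails the rule $\f{A} \to \phi(\bar{c})$, with constants read as variables. Indeed, by (F2) a violating match can be made injective by duplicating elements.
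\end{description}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Noncontracting Rules}\label{ncr}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A TBox $\f{T}$ is \emph{noncontracting} if each of its existential rules $B \to H$, with frontier $F$, satisfies two conditions:
\begin{description}
\item[(N1)] $|B| \leq |H|$.
\item[(N2)] For every $W \subseteq \Var{H}$ there is a $U$ with $F \cap W \subseteq U \subseteq \Var{B}$ such that $B|_U \to H|_W$ belongs to $\f{T}$.
\end{description}
Denials are unrestricted. The name is taken from noncontracting grammars. The language \NCR consists of the sentences built from noncontracting TBoxes with $\land$ and $\lor$. Its syntax is decidable. Unions and renamings of noncontracting TBoxes are noncontracting. Hence \NCR is a language, and each of its sentences is equivalent to a finite disjunction of noncontracting TBoxes.

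Every rule $\rho = B \to H$ with $|B| \leq |H|$ and frontier $F$ lies in a noncontracting TBox, its \emph{completion}
\[ [\rho] := \set{\rho} \cup \set{B|_{F \cap W} \to H|_W \mid W \subsetneq \Var{H}}. \]
We call the added rules the \emph{companions} of $\rho$. They need not follow from $\rho$.

\begin{proposition}
Every $\dlliterc$ TBox, and every existential rule whose body is one atom without repeated variables, is equivalent to a noncontracting TBox.
\end{proposition}

\begin{proof}
It suffices to treat one existential rule $B \to H$ with $H \neq \emptyset$ and frontier $F$. Either $B$ has one variable, or it is one atom without repeated variables. In the second case replace its variables outside $F$ by blanks, keeping one if $F = \emptyset$. In both cases $|B| \leq |H|$, and for nonempty $U$ every match of $B|_U$ extends to a match of $B$. So the rule entails all rules $B|_U \to H|_W$ with $F \cap W \subseteq U$ and $1 \leq |U| \leq |W|$. It is one of them, and with $\emptyset \to \emptyset$ they form a noncontracting TBox. \qed
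\end{proof}

\begin{example}\label{strict}
The assertion $\exists P.A \sqsubseteq \exists P.A'$ is equivalent to the noncontracting TBox
\[
\begin{array}{rcl@{\qquad}rcl}
P(x,y) \land A(y) &\to& P(x,z) \land A'(z), & P(x,\bl) &\to& P(x,\bl),\\
P(\bl,y) \land A(y) &\to& P(\bl,z) \land A'(z), & \emptyset &\to& \emptyset.
\end{array}
\]
No $\dlliterc$ TBox has the same certain answers, even with auxiliary predicates. Over $\set{P(a,b),A(b)}$ it would have to entail $(\exists P.A')(a)$ but not $A'(b)$. So the witness would be an anonymous child of $a$ in the chase. In $\dlliterc$ these children depend only on the facts that mention $a$. Then $\set{P(a,b)}$ would already entail $(\exists P.A')(a)$, which is wrong.
\end{example}

\begin{example}
Disjunctions of TBoxes express global case distinctions. The concept product $\rho = A(x) \land A'(y) \to P(x,y)$ is equivalent to $\set{A(x) \to \bot} \lor \set{A'(y) \to \bot} \lor [\rho]$.
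\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reformulation and Combined Complexity of \textsc{QA}}\label{qa}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix a noncontracting TBox $\f{T}$. A CQ $(p,\bar{x})$ \emph{yields} $(p',\bar{x}')$ if, after at most one application of a rule of $\f{T}$ to the copy of $p$, there is a match of $p'$ that sends $\bar{x}'$ to $\bar{x}$. In every model of $\f{T}$, the answers to the first CQ are then answers to the second.

\begin{lemma}\label{step}
Let $\f{I}'$ result from a finite $\f{I}$ by one application of a rule of $\f{T}$, and let $X' \subseteq \Delta^{\f{I}'}$. There is a set $X$ with $X' \cap \Delta^{\f{I}} \subseteq X \subseteq \Delta^{\f{I}}$ and $|X| \leq |X'|$ such that $(\f{I}|_X,\bar{c})$ yields $(\f{I}'|_{X'},\bar{c})$ for all tuples $\bar{c}$ over $X' \cap \Delta^{\f{I}}$.
\end{lemma}

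\begin{proof}
Let $B \to H$, with frontier $F$, be applied at $v$. Put into $W$ every variable of $H$ whose element in $\f{I}'$ lies in $X'$. For each element of $X'$ created for a blank of $H$, also put into $W$ one variable of the atom containing that blank. Let $W_0 := \set{y \in F \mid v(y) \in X'}$. Each variable of $W \setminus W_0$ is accounted for by its own new element of $X'$, so $|W \setminus W_0| \leq |X' \setminus \Delta^{\f{I}}|$.

Choose $B|_U \to H|_W$ in $\f{T}$ by (N2), and put $X := (X' \cap \Delta^{\f{I}}) \cup v(U)$. We have $W_0 \subseteq U \cap W$ and $v(W_0) \subseteq X'$, and $|U| \leq |W|$ by (N1). Hence
\[ |X| \leq |X' \cap \Delta^{\f{I}}| + |U \setminus W_0| \leq |X' \cap \Delta^{\f{I}}| + |W \setminus W_0| \leq |X'|. \]

The restriction of $v$ to $U$ is a match of $B|_U$ in the copy of $\f{I}|_X$. Apply $B|_U \to H|_W$ there. Map the old elements of $X'$ to themselves. Map each new one to the element just created for the same variable or blank, which exists by the choice of $W$. An atom of $\f{I}'|_{X'}$ that comes from an old fact is satisfied, since $X' \cap \Delta^{\f{I}} \subseteq X$. Any other atom comes from an atom of $H$ that survives in $H|_W$. It is satisfied by the copy of that atom, because all variables whose elements lie in $X'$ belong to $W$. \qed
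\end{proof}

\begin{theorem}\label{rew}
For every \NCR sentence and every UCQ, a perfect reformulation exists and can be computed.
\end{theorem}

\begin{proof}
Consider first a noncontracting TBox $\f{T}$ and a UCQ $\phi$. Facts whose predicate occurs in neither can be ignored. Let $n$ be the largest number of variables in a disjunct of $\phi^\bot$. Call a CQ over the predicates of $\f{T}$ and $\phi$ \emph{small} if it has the arity of $\phi$ and at most $n$ variables. Up to renaming there are finitely many. Let $\phi_{\f{T}}$ be the union of the small CQs that start a chain of small CQs, each yielding the next, which ends in a disjunct of $\phi^\bot$. This UCQ is computable, and its answers in $\f{I}(\f{A})$ are certain answers.

Conversely, let $\bar{c}$ be a certain answer. By (F1) there is a sequence $\f{I}(\f{A}) = \f{I}_0,\dots,\f{I}_m$ of rule applications with $\f{I}_m \models \phi^\bot(\bar{c})$. Let $X_m$ be the image of the witnessing match. Then $(\f{I}_m|_{X_m},\bar{c})$ is small and yields a disjunct of $\phi^\bot$. Lemma~\ref{step} gives sets $X_{m-1},\dots,X_0$, all containing $\bar{c}$, such that each $(\f{I}_i|_{X_i},\bar{c})$ is small and yields the next. So $(\f{I}_0|_{X_0},\bar{c})$ is a disjunct of $\phi_{\f{T}}$, and it has the answer $\bar{c}$ in $\f{I}(\f{A})$.

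The certain answers under $\f{T}_1 \lor \dots \lor \f{T}_k$ are those common to all $\f{T}_i$. So $\phi_{\f{T}_1} \land \dots \land \phi_{\f{T}_k}$, multiplied out, is a perfect reformulation. \qed
\end{proof}

\begin{theorem}
For every fixed bound of at least two on the arity of predicates, \textsc{QA} for \NCR is \PSpace-complete in combined complexity.
\end{theorem}

\begin{proof}
(\textbf{Membership}) Go through the disjuncts of the disjunctive normal form one at a time. Each is a noncontracting TBox of polynomial size. For each, guess a small CQ with answer $\bar{c}$ in $\f{I}(\f{A})$, and then guess its chain link by link. With bounded arity, small CQs have polynomial size and each link can be checked in NP. Savitch's theorem gives the bound.

(\textbf{Hardness}) Given words $u,u'$ and productions of the form $ab \Rightarrow cd$, it is \PSpace-hard to decide whether $u$ derives $u'$, by the usual simulation of linear bounded automata \cite{Kuroda}. We encode productions as path constraints, as in \cite{AV}. Read letters as binary predicates. Let $\f{T}$ be the union of the completions of the rules
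\[ a(x,y) \land b(y,z) \to c(x,y') \land d(y',z), \]
one for each production. Let $\f{A}$ be a path from $s$ to $t$ that spells $u$, and let the query ask for a path from $s$ to $t$ that spells $u'$. If $u$ derives $u'$, the query is entailed.

Otherwise, chase $\f{A}$ with the displayed rules only. By induction on the applications, every path from $s$ to $t$ spells a word derivable from $u$: each passage $cd$ through the newest element can be replaced by a passage $ab$. Now add a source and a sink. Add edges of all labels from the source to every element and from every element to the sink, including these two elements. No path from $s$ to $t$ uses them, so the query is false. The head of each companion holds everywhere: if $y'$ is omitted, use the sink and the source for its two blanks; otherwise take $y'$ to be the sink if $z$ is omitted, and the source if only $x$ is. A new match of a displayed body has $x$ at the source or $z$ at the sink, and that element serves as $y'$. So we have a model of $\f{T}$ and $\f{A}$. \qed
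\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Maximality of \NCR}\label{max}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Call an ontology $\f{O}$ \emph{hard} if there are a noncontracting TBox $\f{T}$ and a boolean UCQ $\phi$ such that deciding $\f{O} \land \f{T},\f{A} \models \phi$, on input $\f{A}$, is \PTime-hard under first-order reductions. Since parity is not in $\mathrm{AC}^0$ \cite{FSS}, $\f{O} \land \f{T}$ is then not rewritable. No complexity assumption is needed for this.

We reduce from the value problem for monotone circuits of fan-in two, which is \PTime-complete under such reductions \cite{Imm}. A circuit is written as an ABox $\f{A}_0$ over fresh predicates. It contains $\pr{Gate}(g)$ for all gates (inputs included), $\pr{In}(g)$ for the true inputs, and $\pr{Out}(g)$ for the output. An and-gate $g$ with arguments $g_1,g_2$ contributes $L_1(g,g_1)$ and $L_2(g,g_2)$. An or-gate contributes all four facts $L_i(g,g_j)$. The true gates form the least set that includes $\pr{In}$ and contains $g$ whenever it contains an $L_1$-successor and an $L_2$-successor of $g$.

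For the next three lemmas, fix an ontology $\f{O}$ over a finite signature $\Sigma$, a model $\f{M}$ of $\f{O}$, and a finite set $\Gamma$ of $\Sigma$-rules that all fail in $\f{M}$. A $\Sigma$-rule is \emph{forced} if it holds in every model of $\f{O}$ in which all rules of $\Gamma$ fail. In particular, forced rules hold in $\f{M}$.

The failure of $\Gamma$ can be built into the data and the query. For each $\gamma \in \Gamma$, let $\f{A}_\Gamma$ contain a separate copy of the body of $\gamma$, in which the element for each variable $y$ carries a fresh unary \emph{marker} $M_{\gamma,y}$. For each head disjunct $H$ of $\gamma$, let $\phi_\Gamma$ contain the boolean CQ made of $H$ and the atoms $M_{\gamma,y}(y)$, for the variables $y$ that $H$ shares with the body. A model of $\f{O}$ and $\f{A}_\Gamma$ that falsifies $\phi_\Gamma$ violates every $\gamma \in \Gamma$, and so satisfies all forced rules.

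\begin{lemma}\label{counter}
Let $\f{K}$ be an interpretation without markers, disjoint from $\f{A}_\Gamma$, and let $h \colon \Delta^{\f{K}} \to \Delta^{\f{M}}$ preserve $\Sigma$-facts. There is a model $\f{J}$ of $\f{O}$ and $\f{A}_\Gamma$ that falsifies $\phi_\Gamma$ and contains all facts of $\f{K}$, such that:
\begin{itemize}
\item predicates outside $\Sigma$, other than markers, have the same extension as in $\f{K}$;
\item $\f{J} \models \psi(\bar{d})$ iff $\f{M} \models \psi(h(\bar{d}))$, for all equality-free $\Sigma$-formulas $\psi$ and all $\bar{d}$ in $\f{K}$.
\end{itemize}
\end{lemma}

\begin{proof}
The domain of $\f{J}$ is the disjoint union of those of $\f{K}$, $\f{A}_\Gamma$ and $\f{M}$. Extend $h$ by the identity on $\f{M}$. On the copy of the body of $\gamma$, extend it by a match that violates $\gamma$ in $\f{M}$, together with witnesses for the blanks. Put $P^{\f{J}} := h^{-1}(P^{\f{M}})$ for $P \in \Sigma$, and interpret the other predicates as in $\f{K}$ and $\f{A}_\Gamma$. By (F2), $\f{J} \models \f{O}$ and the second item holds. Each marker holds of one element only. So a match of a disjunct of $\phi_\Gamma$, composed with $h$, would make a head disjunct of some $\gamma$ hold at its violating match. \qed
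\end{proof}

\begin{lemma}\label{disj}
Let $B \to H_1 \lor \dots \lor H_r$ be forced, with $r \geq 2$. If both $B \to H_1$ and $B \to H_2 \lor \dots \lor H_r$ fail in $\f{M}$, then $\f{O}$ is hard.
\end{lemma}

\begin{proof}
Take $\f{T} := \emptyset$. Extend $\f{A}_0$ to $\f{A}_1$ by giving each gate $g$ its own copy of $B$. Link $g$ to the element for each $y \in \Var{B}$ by a fresh predicate $E_y$. For a new variable $x$, let $\alpha(x)$ be the CQ $H_1 \land \bigwedge_y E_y(x,y)$, with all variables but $x$ quantified. Let $\beta(x)$ be the union of the corresponding CQs for $H_2,\dots,H_r$. Let $\phi$ be the union of $\phi_\Gamma$ and the existential closures of
\[ \pr{In}(x) \land \beta(x), \qquad L_1(x,x_1) \land L_2(x,x_2) \land \alpha(x_1) \land \alpha(x_2) \land \beta(x), \qquad \pr{Out}(x) \land \alpha(x). \]
We claim that $\f{O},\f{A}_1 \cup \f{A}_\Gamma \models \phi$ iff the output is true.

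In a model that falsifies $\phi$ the forced rule holds, so each gate satisfies $\alpha$ or $\beta$. By induction, using the first two displayed queries, each true gate satisfies $\alpha$. By the third, the output is false.

Conversely, let the output be false. Define $h$ on $\f{K} := \f{I}(\f{A}_1)$ as follows. At true gates, send the copy of $B$ to a match in $\f{M}$ at which $H_2,\dots,H_r$ all fail. At false gates, send it to a match at which $H_1$ fails. Send the gates anywhere. In the model of Lemma~\ref{counter}, $\beta$ fails at true gates and $\alpha$ fails at false gates. Hence $\phi$ is false. \qed
\end{proof}

The next lemma is the central step. It shows that a saving of even one variable can be repeated often enough to evaluate circuits. The companions create every proper restriction of a head at every gate, so the proof has to keep these partial copies from being mistaken for complete ones.

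\begin{lemma}\label{contr}
Let $B \to H$ be forced, with frontier $F$ and $|B| > |H|$. Suppose that $B$ has a match in $\f{M}$, and that $B|_U \to H$ fails in $\f{M}$ whenever $F \subseteq U \subsetneq \Var{B}$. Then $\f{O}$ is hard.
\end{lemma}

\begin{proof}
The head $H$ has a match in $\f{M}$. So $F$ is nonempty, since otherwise $B|_\emptyset \to H$ would hold. Let $F = \set{z_1,\dots,z_k}$, $m := |B|$ and $n := |H|$. For $0 \leq j \leq n+1$, let the \emph{stalk} $S^j$ be the pattern made of a directed $E_j$-path through
\[ x,\ s_1,\dots,s_j,\ z_1,\dots,z_k \]
and the atom $Z(z_k)$. Here $E_j$ and $Z$ are fresh predicates, and $x,s_1,\dots,s_j$ are fresh variables. Put $B^j(x) := S^j \land B$ and $H^j(x) := S^j \land H$. Thus $|B^j| = 1+j+m$ and $|H^j| = 1+j+n$. Consider the following rules, where the variables not shown are renamed apart, so that the frontier is $\set{x}$:
\begin{align}
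\pr{Gate}(x) \land \pr{In}(x) &\to B^0(x), \label{ra}\\
\pr{Gate}(x) \land L_1(x,x_1) \land L_2(x,x_2) \land H^0(x_1) \land H^0(x_2) &\to B^{n+1}(x), \label{rb}\\
\pr{Gate}(x) \land H^{j+1}(x) &\to B^j(x) \qquad (0 \leq j \leq n). \label{rc}
\end{align}
The bodies have $1$, $2n+3$ and $j+n+2$ variables. The heads have $m+1$, $n+m+2$ and $j+m+1$. Since $m \geq n+1$, all rules satisfy (N1). Let $\f{T}$ be the union of their completions, and let $\phi$ be the union of $\phi_\Gamma$ and the existential closure of $\pr{Out}(x) \land H^0(x)$. We claim that $\f{O} \land \f{T},\f{A}_0 \cup \f{A}_\Gamma \models \phi$ iff the output is true.

(\textbf{True output}) Take a model that falsifies $\phi_\Gamma$. It satisfies $B \to H$, so $B^j(g)$ implies $H^j(g)$. We show by induction that $H^0(g)$ holds at every true gate $g$. For inputs, use (\ref{ra}). For other gates, (\ref{rb}) gives $B^{n+1}(g)$ and hence $H^{n+1}(g)$. Then (\ref{rc}) gives $B^n(g)$, hence $H^n(g)$, and so on down to $H^0(g)$. Thus $\phi$ holds.

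(\textbf{False output}) Let $\f{K}$ extend $\f{I}(\f{A}_0)$, for every $j$, by:
\begin{enumerate}
\item[(a)] a copy of $B^j$ at every true gate;
\item[(b)] a copy of $B^j|_W$ at every gate, for every $W$ with $x \in W \subsetneq \Var{B^j}$;
\item[(c)] a separate copy of $B^j|_W$, for every $W \subseteq \Var{B^j}$ with $x \notin W$.
\end{enumerate}
In (a) and (b), $x$ is identified with the gate. The copies share only gates, and gates occur in no $\Sigma$-fact. So we can define $h$ copy by copy. The $\Sigma$-facts of a copy of $B^j|_W$ are those of a copy of $B|_U$, where $U := W \cap \Var{B}$. Call a copy of kind (b) a \emph{decoy} if $\Var{S^j} \subseteq W$. For a decoy we have $F \subseteq U \subsetneq \Var{B}$, and we let $h$ follow a match of $B|_U$ in $\f{M}$ at which $H$ fails. For all other copies, let $h$ follow the restriction of some match of $B$. Send the remaining elements anywhere. Let $\f{J}$ be the model given by Lemma~\ref{counter}. We show that
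\begin{equation}\label{key}
\text{if $g$ is a gate and $\f{J} \models H^j(g)$, then $g$ is true.}
\end{equation}

The predicates $E_j$ and $Z$ are interpreted as in $\f{K}$. No $E_j$-edge enters a gate, so the match of the stalk stays within one copy at $g$. Suppose that this copy omits a variable of $S^j$. Then its $E_j$-path from $g$ stops, at the first omitted variable, in an element created for a blank. That element has no outgoing $E_j$-edge and is not in $Z$, and no earlier element of the path is in $Z$. So the stalk has no match there. The copy is therefore a decoy or of kind (a), and $z_1,\dots,z_k$ are matched to their own elements. In a decoy, $H$ fails at these elements, by the choice of $h$ and Lemma~\ref{counter}. Hence the copy is of kind (a), which proves (\ref{key}).

By (\ref{key}), $\f{J}$ falsifies $\phi$. It remains to check that $\f{J} \models \f{T}$. A companion that keeps $x$ has $\pr{Gate}(x)$ in its body, and holds by (b). A companion that omits $x$ holds by (c). If the body of (\ref{ra}), (\ref{rb}) or (\ref{rc}) holds at $g$, then $g$ is a true gate, by (\ref{key}) and the definition of $\f{A}_0$. So the head holds by (a). \qed
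\end{proof}

\begin{theorem}\label{main}
Let $\f{O}$ be an ontology, i.e., an equality-free relational \FOL sentence, that is not hard. Then:
\begin{enumerate}
\item[(i)] For every finite set $\f{S}$ of rules entailed by $\f{O}$, there is an \NCR sentence $\psi$ with $\f{O} \models \psi$ and $\psi \models \f{S}$.
\item[(ii)] $\f{O}$ and the set of its \NCR consequences have the same certain answers, for all ABoxes and UCQs.
\end{enumerate}
Moreover, every finite set of (possibly disjunctive) rules is either hard or logically equivalent to an \NCR sentence, and not both.
\end{theorem}

\begin{proof}
Let $\Sigma$ consist of the predicates of $\f{O}$ and $\f{S}$. Let $\f{R}$ be the set of all $\Sigma$-rules that use only variables occurring in $\f{S}$. Reading heads as sets of patterns, $\f{R}$ is finite. For a model $\f{M}$ of $\f{O}$, let $\pr{Th}(\f{M})$ be the set of rules of $\f{R}$ that hold in $\f{M}$. Call $\f{M}$ \emph{minimal} if $\pr{Th}(\f{M})$ is inclusion-minimal among these sets.

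Fix a minimal $\f{M}$ and put $\Gamma := \f{R} \setminus \pr{Th}(\f{M})$. If all rules of $\Gamma$ fail in a model $\f{I}$ of $\f{O}$, then $\pr{Th}(\f{I}) \subseteq \pr{Th}(\f{M})$, and the two sets are equal by minimality. So every rule of $\pr{Th}(\f{M})$ is forced. Let $\f{T}_{\f{M}}$ consist of the denials in $\pr{Th}(\f{M})$, and of those existential rules $B \to H$ in $\pr{Th}(\f{M})$ for which $|B| \leq |H|$ and $B$ has a match in $\f{M}$. We claim:
\begin{quote}
$(*)$ If $B \to H$ is in $\pr{Th}(\f{M})$ and $B$ has a match in $\f{M}$, then $B|_U \to H$ is in $\f{T}_{\f{M}}$ for some $U$ that includes the frontier.
\end{quote}
Indeed, among the sets $U$ that include the frontier, choose an inclusion-minimal one for which $B|_U \to H$ holds in $\f{M}$. This rule is in $\f{R}$, so it is forced. If $|U| > |H|$, Lemma~\ref{contr} would make $\f{O}$ hard.

The TBox $\f{T}_{\f{M}}$ is noncontracting. Condition (N1) holds by definition. For (N2), let $B \to H$ be in $\f{T}_{\f{M}}$ and $W \subseteq \Var{H}$, and apply $(*)$ to $B \to H|_W$.

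Next, $\f{T}_{\f{M}}$ entails every rule of $\pr{Th}(\f{M})$. If the body $B$ of such a rule has no match in $\f{M}$, then $B \to \bot$ is in $\f{T}_{\f{M}}$. Otherwise, delete disjuncts from its head as long as it remains true in $\f{M}$. At least one disjunct is left, since $B$ has a match. At most one is left, by Lemma~\ref{disj}. Now $(*)$ gives a rule of $\f{T}_{\f{M}}$ that entails it.

Let $\psi$ be the disjunction of the finitely many TBoxes $\f{T}_{\f{M}}$ with $\f{M}$ minimal, or $\set{\emptyset \to \bot}$ if $\f{O}$ has no model. For each model $\f{I}$ of $\f{O}$ there is a minimal $\f{M}$ with $\pr{Th}(\f{M}) \subseteq \pr{Th}(\f{I})$, so $\f{O} \models \psi$. Each $\pr{Th}(\f{M})$ includes $\f{S}$, so $\psi \models \f{S}$. This proves (i), and (ii) follows by (F3).

If $\f{O}$ is a finite set of rules and is not hard, then (i) with $\f{S} := \f{O}$ gives an equivalent \NCR sentence. Conversely, no \NCR sentence is hard, by Theorem~\ref{rew} and closure under conjunction. \qed
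\end{proof}

\begin{corollary}\label{lind}
\textbf{(Lindstr\"om theorem)} Let $\f{L} \supseteq \NCR$ be a set of rewritable ontologies closed under conjunction. For every $\f{O} \in \f{L}$ and every UCQ $\phi$, some \NCR consequence of $\f{O}$ gives the same certain answers to $\phi$ as $\f{O}$ over all ABoxes. Every finite set of rules in $\f{L}$ is logically equivalent to an \NCR sentence.
\end{corollary}

\begin{proof}
No member of $\f{L}$ is hard, which gives the second claim. By (F3), certain answers are preserved under homomorphisms of ABoxes. By Rossman's theorem \cite{Rossman}, a \FOL formula preserved under homomorphisms of finite structures is equivalent to a UCQ on finite structures. So $\phi$ has a perfect reformulation under $\f{O}$. By (F3), $\f{O}$ entails the rule $p \to \phi(\bar{x})$ for each of its disjuncts $(p,\bar{x})$. (Structures with isolated elements are turned into ABoxes with an unused unary predicate.) Apply Theorem~\ref{main}(i) to these finitely many rules. \qed
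\end{proof}

\begin{example}
The linear rule $Q(x,y,y) \to A(x)$ is rewritable on its own. It is nevertheless hard: apply Lemma~\ref{contr} with $\Gamma = \emptyset$ and the model $\set{Q(a,b,b), A(a), Q(c,d,e)}$. So \NCR does not contain all linear rules, and no rewritable language containing \NCR does.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Maximal Description Logic}\label{dl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A \emph{prefix} of a concept is obtained by replacing some occurrences of subconcepts $\exists R.C$ with $\exists R$. As a pattern, it is the restriction to a subtree that contains the root. For a real number $\lambda \geq 1$, put
\[ |C|_\lambda := \sum_{y \in \Var{C}} \lambda^{\pr{depth}(y)}. \]
An $\elhi$ TBox belongs to $\dl{\lambda}$ if each of its inclusions $C \sqsubseteq D$ between concepts satisfies two conditions:
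\begin{itemize}
\item $|C|_\lambda \leq |D|_\lambda$;
\item for every prefix $D'$ of $D$, the TBox contains $C' \sqsubseteq D'$ for some prefix $C'$ of $C$.
\end{itemize}
Role inclusions and denials $C \sqsubseteq \bot$ are unrestricted. Each $\dl{\lambda}$ is a language. Up to equivalence it includes $\dlliterc$, whose left sides have weight $1$. The inclusion is strict by Example~\ref{strict}, since it contains $\set{\exists P.A \sqsubseteq \exists P.A',\ \exists P \sqsubseteq \exists P}$. This section concerns $\lambda = 1$, where $|C|_1 = |C|$.

\begin{lemma}\label{dlncr}
Every $\dl{1}$ TBox $\f{O}$ is equivalent to an \NCR sentence.
\end{lemma}

\begin{proof}
Role inclusions and denials were treated in Section~\ref{ncr}. Let $C \sqsubseteq D$ be in $\f{O}$, with root $x$. For $x \in W \subseteq \Var{D}$, the connected component of $x$ in $D|_W$ is a prefix $D_W$ of $D$. Let $\f{T}_{C,D}$ consist of
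\begin{itemize}
\item the rules $C' \to D|_W$, where $x \in W$, $C'$ is a prefix of $C$, and $C' \sqsubseteq D_W$ is in $\f{O}$;
\item the rules $\emptyset \to D|_W$, where $x \notin W$.
\end{itemize}
Condition (N1) holds because $|C'| \leq |D_W| \leq |W|$. For (N2), let $W' \subseteq W$. If $x \in W'$, then $D_{W'}$ is a prefix of $D_W$ and the definition of $\dl{1}$ supplies the rule. Otherwise take $U = \emptyset$.

In a model of $\f{O}$ where $C$ is nonempty, $D$ has a match, and so do all components of $D|_W$ without $x$. Hence $\f{T}_{C,D}$ holds there. So $\f{O}$ entails $\set{C \to \bot} \lor \f{T}_{C,D}$. This sentence entails $C \sqsubseteq D$ and can replace it. \qed
\end{proof}

\begin{theorem}\label{dlmax}
$\dl{1}$ is rewritable, and for every $\elhi$ TBox $\f{O}$ exactly one of the following holds:
\begin{enumerate}
\item[(i)] $\f{O}$ is logically equivalent to a $\dl{1}$ TBox.
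\item[(ii)] For some $\dl{1}$ TBox $\f{T}$ and some CQ, \textsc{QA} under $\f{O} \cup \f{T}$ is \PTime-hard in data complexity, under first-order reductions.
\end{enumerate}
Which one holds is decidable in exponential time.
\end{theorem}

\begin{proof}
Rewritability follows from Lemma~\ref{dlncr} and Theorem~\ref{rew}, and it makes the cases exclusive. Consider the inclusions $C \sqsubseteq D$ of $\f{O}$ in which $C$ is satisfiable w.r.t.\ $\f{O}$. For prefixes $B$ of $C$ and $H$ of $D$, call $B \sqsubseteq H$ \emph{tight} if $\f{O}$ entails it, but entails $B' \sqsubseteq H$ for no proper prefix $B'$ of $B$.

Suppose that $|B| \leq |H|$ for all tight inclusions. Take these inclusions, the role inclusions and denials of $\f{O}$, and $C \sqsubseteq \bot$ for each unsatisfiable left side $C$. This TBox is equivalent to $\f{O}$. It is in $\dl{1}$: if $B \sqsubseteq H$ is tight and $H'$ is a prefix of $H$, a minimal prefix of $B$ subsumed by $H'$ gives a tight inclusion. So (i) holds.

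Otherwise, let $B \sqsubseteq H$ be tight with $|B| > |H|$. Take a model of $\f{O}$ in which $B$ is nonempty and, for each proper prefix $B'$ of $B$, a model of $\f{O}$ in which $B' \sqsubseteq H$ fails. Their disjoint union $\f{M}$ is a model of $\f{O}$. If $U \subsetneq \Var{B}$ contains the root, then $B|_U$ consists of a proper prefix and of other components, which have matches in $\f{M}$. So $B|_U \to H$ fails in $\f{M}$, and Lemma~\ref{contr} applies with $\Gamma = \emptyset$.

Its query is then a CQ. As the frontier is just the root, rules (\ref{ra})--(\ref{rc}) are concept inclusions. Keep only those companions whose head is a prefix of the original head. The result is a $\dl{1}$ TBox. The reduction remains correct, because the case of a true output uses only (\ref{ra})--(\ref{rc}), and the model built for a false output satisfies all companions. So (ii) holds.

The tight inclusions are found with exponentially many subsumption tests, each of which takes exponential time \cite{Tobies}. \qed
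\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Negative Result}\label{neg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now show that no rewritable language contains all the others, even within $\elhi$.

\begin{lemma}\label{lam}
For every $\lambda > 1$, $\dl{\lambda}$ is rewritable.
\end{lemma}

\begin{proof}
Let $\f{O}$ be in $\dl{\lambda}$ and let $\phi$ be a UCQ. Let $n$ bound the number of variables in the disjuncts of $\phi^\bot$, and let $\kappa$ bound $|C|_\lambda$ for the left sides $C$ of $\f{O}$. Put $b := \max(n\lambda^n,\ \kappa\lambda/(\lambda-1))$. Call a set $X$ of elements \emph{light} if the undirected graph that the binary facts induce on $X$ is connected and, for some \emph{centre} $e \in X$,
\[ \sum_{d \in X} \lambda^{\pr{dist}(e,d)} \leq b, \]
with distances taken in that graph. A light set has at most $b$ elements.

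Let $\f{I}'$ result from a finite $\f{I}$ by one rule application, and let $X'$ be light in $\f{I}'$ with centre $e$. Put $Y := X' \cap \Delta^{\f{I}}$. We claim that there is a light $X \supseteq Y$ in $\f{I}$ such that $\f{O}$ entails $\f{I}|_X \to \f{I}'|_{X'}$. A role inclusion creates no new element or adjacency, and $X := X'$ works. So let $C \sqsubseteq D$ be applied at a match $v$ that sends the root to $a$. The new elements form trees attached to $a$. Hence $Y$ is empty or connected, with the same distances as in $X'$.
\begin{itemize}
\item Suppose that $e$ is old and $a \notin X'$. No new fact touches $X'$, and $X := X'$ works.
\item Suppose that $e$ is old and $a \in X'$, at distance $\delta$ from $e$. The variables of $D$ whose elements lie in $X'$ form a prefix $D'$. Every new fact that touches $X'$ involves one of them. Choose $C' \sqsubseteq D'$ in $\f{O}$ with $C'$ a prefix of $C$, and put $X := Y \cup v(\Var{C'})$. This inclusion gives the entailment, as in Lemma~\ref{step}. The removed elements weigh at least $\lambda^\delta(|D'|_\lambda - 1)$, and the added ones at most $\lambda^\delta(|C'|_\lambda - 1)$. No other distance grows, so $X$ is light.
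\item Suppose that $e$ is new. Put $X := Y \cup v(\Var{C})$, with centre $a$. The entailment follows from $C \sqsubseteq D$. Every path from $e$ to $Y$ passes through $a$, so $X$ is connected and has weight at most $b/\lambda + \kappa \leq b$.
\end{itemize}

Now let $\bar{c}$ be a certain answer over $\f{A}$. By (F1), a disjunct of $\phi^\bot(\bar{c})$ has a match after finitely many applications. The image of each of its at most $n$ components is light. Trace each image back to $\f{I}(\f{A})$ with the claim, and let $X$ be the union of the resulting sets. Then $(\f{I}(\f{A})|_X,\bar{c})$ is a CQ with at most $nb$ variables that implies $\phi$ under $\f{O}$. Over the predicates of $\f{O}$ and $\phi$ there are finitely many CQs with these two properties, up to renaming. Their union is a perfect reformulation. \qed
\end{proof}

\begin{lemma}\label{clash}
If $1 \leq \lambda < \mu$, there are $\f{O}_1$ in $\dl{\lambda}$ and $\f{O}_2$ in $\dl{\mu}$ whose union is not rewritable.
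\end{lemma}

\begin{proof}
Put $C_0 := A$, $C_{i+1} := \exists P.C_i$ and $D := \exists S.(\exists S'.A_1 \sqcap \dots \sqcap \exists S'.A_N)$, where $N := \lceil (k+2)\lambda^{k+1} \rceil$. Since $\mu > \lambda$, we can choose $k \geq 1$ with $1 + \mu + N\mu^2 \leq \mu^k$. Then $|C_{k+1}|_\lambda \leq N \leq |D|_\lambda$ and $|D|_\mu \leq |C_k|_\mu$. So the TBoxes
\begin{align*}
\f{O}_1 &:= \set{C_{k+1} \sqsubseteq D} \cup \set{\exists P \sqsubseteq D' \mid D' \text{ a proper prefix of } D},\\
\f{O}_2 &:= \set{D \sqsubseteq C_k} \cup \set{\exists S \sqsubseteq C' \mid C' \text{ a proper prefix of } C_k}
\end{align*}
belong to $\dl{\lambda}$ and $\dl{\mu}$, respectively. Their union entails $C_{k+1} \sqsubseteq C_k$, and hence $C_\ell \sqsubseteq C_k$ for all $\ell \geq k$.

Take two disjoint $P$-paths of length $\ell \geq k$, let $a$ be the start of the first, and assert $A$ at the end of exactly one. If it is the first, $C_k(a)$ is entailed. If it is the second, we build a countermodel. Make all predicates total on the second path. Extend the first by elements $u_1,\dots,u_N,w_1,\dots,w_N$, with the facts $A_i(w_i)$ for all $i$ and $S'(u_i,w_j)$ for all $i \neq j$. Give every element of this part, old or new, an $S$-edge to each $u_i$ and a $P$-edge to $w_1$. In this part $A$ and $D$ are empty, while all proper prefixes of $D$ and $C_k$ hold everywhere. So both TBoxes hold and $C_k(a)$ fails.

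By the standard Ehrenfeucht--Fra\"iss\'e argument for connectivity \cite{Imm}, no \FOL formula distinguishes the two ABoxes at $a$ for all large $\ell$. \qed
\end{proof}

\begin{theorem}
There are exactly $2^{\aleph_0}$ inclusion-maximal rewritable languages that contain $\dlliterc$ up to equivalence, and there is no greatest one. The same holds among languages of $\elhi$ TBoxes.
\end{theorem}

\begin{proof}
The union of a chain of rewritable languages is a rewritable language. By Zorn's lemma and Lemma~\ref{lam}, each $\dl{\lambda}$ with $\lambda > 1$ extends to a maximal one, in either setting. By Lemma~\ref{clash}, different values of $\lambda$ give different extensions. There are no more than $2^{\aleph_0}$, since there are countably many sentences. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

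We asked how far $\dlliterc$ can be extended if axioms are to be freely combined and queries are to stay rewritable. \textit{(i)} It extends strictly to \NCR, which has computable perfect reformulations. \textit{(ii)} Among equality-free relational ontologies, \NCR is maximal: up to logical equivalence for finite sets of rules, and up to certain answers, query by query, for arbitrary sentences. \textit{(iii)} Within $\elhi$, the logic $\dl{1}$ is maximal, and each proper extension of it has \PTime-hard queries. \textit{(iv)} There are continuum many maximal languages, so no such theorem can single out a greatest one.

The maximality proof duplicates elements of models. It therefore does not cover constructs that need equality, such as functionality, number restrictions and nominals. Whether a similar theorem holds for \FOL with equality remains open.

\end{document}
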